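\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\pr{\textnormal{P}}
\def\E{\textnormal{E}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf The Risk Difference Has a Smaller Homogeneity Space Than the Odds Ratio in Every Unsaturated Design With an Intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a binary outcome, Ding and VanderWeele measured the homogeneity of an effect scale by the volume of the set of outcome probabilities that show no interaction on that scale. With two binary factors and Euclidean volume, they ranked the risk difference below the risk ratio, and the risk ratio below the odds ratio. We ask how much of this ranking is general, letting the probabilities range over $(0,1)$. For every unsaturated regression design with an intercept, and for all group sizes, we prove that the risk difference has strictly smaller volume than the odds ratio. This holds for the Euclidean volume and also for the Fisher information volume, which does not depend on the parametrization. The key step counts the real roots of a system built from Chebyshev polynomials. It follows that, in large samples and on average over the Jeffreys prior, Wald tests reject homogeneity more often for the risk difference than for the odds ratio. Cochran's $Q$ test for any fixed number of studies is a special case. Among the priors that reweight the Jeffreys prior of each probability by the same continuous, symmetric, unimodal function, a class that includes the uniform prior, only the Jeffreys prior has this property in all designs. The ranking of the risk difference below the risk ratio is not general: in Euclidean volume it is reversed for thirteen or more binary factors with equal group sizes.
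\end{abstract}

\section{Introduction}

An effect estimated in one population can be carried to another only if it is stable across them, and stability depends on the scale of the effect. For binary outcomes, surveys of meta-analyses report that homogeneity is rejected more frequently for the risk difference than for the odds ratio \citep{engels,deeks}. \citet{poole} pointed out that this may reflect the power of the tests and say little about the effects. \citet{ding} then proposed a geometric comparison. For two binary factors, the outcome probabilities with no interaction form a hypersurface in $(0,1)^4$. They found its volume to be $1.33$ for the risk difference, $1.76$ for the risk ratio and, numerically, $2.47$ for the odds ratio. By Monte Carlo they found the same order for the acceptance regions of Wald tests with equal group sizes.

Two obstacles separate this calculation from a general statement about effect scales. First, it concerns four groups, whereas a meta-analysis has many studies of unequal sizes, and other analyses have several treatments or quantitative covariates. Second, as \citet{wang} objected, Euclidean volume depends on the coordinates. Wang argued that the comparison only reflects the variation independence of the odds ratio and the baseline risk, a property also stressed by \citet{schmidt} and \citet{richardson}. The standard way to remove the choice of coordinates is to use the Fisher information metric. Its volume counts the distributions that the data can tell apart \citep{bala}. \citet{dowty} bounded this volume for logistic regression. In the Fisher metric, however, the homogeneity space of the risk difference is curved, and its volume element is unbounded near the boundary. A smaller domain then need not mean a smaller volume, and we know of no earlier comparison of the two scales in this metric.

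We prove that the risk difference has smaller volume than the odds ratio in every design with an intercept, for all group sizes, in both the Euclidean and the Fisher geometry. The only exceptions are the saturated designs, in which the two spaces coincide. The two volumes are separated by a number that depends only on the group sizes and on which sets of groups identify the model. The lower bound for the odds ratio is a short refinement of Theorem 13 of \citet{dowty}. The main work is the matching upper bound for the risk difference. It rests on an inequality that we prove with Chebyshev polynomials and B\'ezout's theorem, and that can also be deduced from the formula of \citet{bedford} for the equilibrium measure of a symmetric convex body. We then turn the volume inequality into a statement about rejection rates under the Jeffreys prior. Finally, we show that two other findings of \citet{ding} do not extend to all designs. The risk ratio can have smaller volume than the risk difference, and under the uniform prior the odds ratio can be rejected more often than the risk difference.

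Section \ref{sec:notation} defines the homogeneity spaces of a general design and states the main conclusion. Sections \ref{sec:domains}, \ref{sec:volumes} and \ref{sec:inference} treat their domains, their volumes and the associated tests, and Section \ref{sec:discussion} discusses the results. All proofs are in the Appendix.

\section{Notation, Definitions, and Main Conclusion}
\label{sec:notation}

There are $N$ groups. Group $i$ has size $n_i>0$, covariate vector $x_i\in\mathbb R^k$ and outcome probability $p_i\in(0,1)$. A \emph{design} is an $N\times k$ matrix $X$ of rank $k$ with rows $x_i^\top$. We always assume that it has an intercept, that is, $x_i^\top\beta_0=1$ for some $\beta_0$ and all $i$. A \emph{link} is a smooth function $g$ with $g'>0$ that maps $(0,1)$ onto an interval $I_g$. The \emph{homogeneity space} is
$$
S_g=\{p\in(0,1)^N:\ g(p_i)=x_i^\top\beta\text{ for some $\beta$ and all $i$}\}.
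$$
It is parametrized by $\Omega_g=\{\beta: x_i^\top\beta\in I_g\text{ for all }i\}$. Following \citet{ding}, we use the subscripts $a$, $m$ and $o$ for the links $p$, $\log p$ and $\logit p$, which correspond to the risk difference, risk ratio and odds ratio. A link has \emph{full range} if $I_g=\mathbb R$, as do the logit, probit and complementary log-log links. A design is \emph{saturated} if it has exactly $k$ distinct rows. In that case $S_g$ only requires groups with the same row to have the same probability, so it does not depend on $g$.

The leading example is a meta-analysis of $K\geq2$ studies with two arms each:
\begin{equation}\label{eq:meta}
g(p_{st})=\alpha_s+t\tau\qquad(s=1,\ldots,K;\ t=0,1).
\end{equation}
Here $S_g$ is the set on which all studies have the same effect $\tau$, and $K=2$ gives the spaces of \citet{ding}. Other designs give network meta-analyses, dose-response models, and models with many factors and no interaction.

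Let $V_g$ be the $k$ dimensional volume of $S_g$ in the metric $\sum_i n_i\phi(p_i)^2\,\mathrm dp_i^2$, where
$$
\phi(p)=1\quad\text{(Euclidean geometry)}\qquad\text{or}\qquad
\phi(p)=\frac{1}{\pi\sqrt{p(1-p)}}\quad\text{(Fisher geometry)}.
$$
The first choice with $n_i=1$ is the volume of \citet{ding}. The second is the Fisher information metric of $N$ independent binomial samples, divided by $\pi^2$. In both cases $\phi$ is a probability density, uniform or Jeffreys, and we write $\Phi$ for its distribution function.

A \emph{basis} is a set $B$ of $k$ groups whose rows form a nonsingular matrix $X_B$. Sums and maxima over $B$ run over all bases. With $f_g=(\Phi\circ g^{-1})'$, define
$$
n_B=\prod_{i\in B}n_i,\qquad \rho_{g,B}(\beta)=|\det X_B|\prod_{i\in B}f_g(x_i^\top\beta).
$$
The metric is the standard one in the coordinates $\sqrt{n_i}\,\Phi(p_i)$. The Cauchy--Binet formula, applied to the Gram determinant, therefore gives
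\begin{equation}\label{eq:volume}
V_g=\int_{\Omega_g}\Big\{\sum_B n_B\,\rho_{g,B}(\beta)^2\Big\}^{1/2}\dd\beta .
\end{equation}

Our main conclusion is that $V_a<V_o$ for every unsaturated design and all group sizes, in both geometries.

\section{Domains in a General Design}
\label{sec:domains}

On $S_g$, the probabilities of the groups in a basis $B$ determine all the others. The projection of $S_g$ on these $k$ coordinates is the \emph{domain} for $B$. Its volume under the product density $\prod_{i\in B}\phi(p_i)$ is
$$
F_g(B)=\int_{\Omega_g}\rho_{g,B}(\beta)\dd\beta\leq1 .
$$
This is the chance that $k$ probabilities drawn independently from $\phi$ can be completed to a point of $S_g$. For a link with full range, $F_g(B)=1$.

The numbers $F_g(B)$ do not determine $V_g$, because different parts of a curved space can project well on different bases. To allow for this, cut $S_g$ into measurable pieces, project each piece on a basis of its own, and add the volumes of the projections. The largest possible total is
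$$
U_g=\int_{\Omega_g}\max_B\rho_{g,B}(\beta)\dd\beta .
$$

\begin{theorem}\label{thm:domain}
For every design, and in both geometries, $U_a\leq1$. If the design is unsaturated, then $F_a(B)<1$ for at least one basis $B$.
\end{theorem}

So, however the homogeneity space of the risk difference is cut, the projected pieces have no more volume than a single full domain. This fails for the risk ratio: with two binary factors, every $F_m(B)$ is at most $3/4$, but $U_m=4/3$ (Section \ref{app:meta}). In the Euclidean geometry the bound $U_a\leq1$ holds because $S_a$ is flat. In the Fisher geometry we show that a larger total would produce a polynomial system with more roots than B\'ezout's theorem permits.

\section{Volumes in a General Design}
\label{sec:volumes}

\begin{theorem}\label{thm:volume}
Let $g$ be the logit or any other link with full range. For every design, for all group sizes, and in both geometries,
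\begin{equation}\label{eq:main}
V_a^2\ \leq\ \sum_B n_BF_a(B)\ \leq\ \sum_B n_B\ \leq\ V_g^2 .
\end{equation}
If the design is saturated, all four terms are equal. Otherwise $V_a<V_g$.
\end{theorem}

The theorem also quantifies the gap: $(V_a/V_o)^2$ is at most the average of the domain volumes $F_a(B)$ with weights $n_B$. In the setting of \citet{ding}, the square roots of the four terms in \eqref{eq:main} are $1.33$, $1.63$, $2$ and $2.47$.

For a meta-analysis we can place the risk ratio as well.

\begin{theorem}\label{thm:meta}
Consider the design \eqref{eq:meta}, with any $K\geq2$ and any group sizes.
\begin{enumerate}
\item[(a)] In the Euclidean geometry, $V_a<V_m<V_o$. In the Fisher geometry, $\max(V_a,V_m)<V_o$.
\item[(b)] If the group sizes are equal, then in both geometries
$$
\frac{V_o}{\max(V_a,V_m)}\geq\frac{\sqrt{2K}}{e^2(K+1)^2}\;2^{K/2}.
$$
\end{enumerate}
\end{theorem}

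Thus adding studies preserves the Euclidean ranking of \citet{ding}. Adding risk factors does not.

\begin{theorem}\label{thm:reversal}
\begin{enumerate}
\item[(a)] Consider $d$ binary factors, with $N=2^d$ groups of equal size and main effects only. In the Euclidean geometry,
$$
\frac{V_m}{V_a}=d!\left\{\int_0^1\Big(\frac{1+r^2}{2}\Big)^{(d-1)/2}\dd r\right\}^d .
$$
This ratio is less than $1$ for every $d\geq13$, and tends to $0$ exponentially fast.
\item[(b)] In the Fisher geometry, there are a design and integer group sizes for which $V_m<V_a$.
\end{enumerate}
\end{theorem}

\section{Comparison Based on Tests of Homogeneity}
\label{sec:inference}

In this section $\phi$ is the Jeffreys density, the design is fixed and unsaturated, and $g$ is the identity, log or logit link. Let $n_i=n\lambda_i$, where the \emph{allocation} $(\lambda_1,\ldots,\lambda_N)$ consists of fixed positive integers and $n\to\infty$. Given $p$, the counts $Y_i\sim\text{Binomial}(n_i,p_i)$ are independent. We use the customary correction $\widehat p_i=(Y_i+1/2)/(n_i+1)$, so that the Wald statistic
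$$
Q_g=\min_{\beta\in\mathbb R^k}\sum_{i=1}^N\frac{n_i\{g(\widehat p_i)-x_i^\top\beta\}^2}{g'(\widehat p_i)^2\,\widehat p_i(1-\widehat p_i)}
$$
is defined for every table. For the design \eqref{eq:meta}, this is the $Q$ statistic of \citet{cochran}. Homogeneity is accepted if $Q_g\leq c$, where $c>0$ is fixed, for example a quantile of the $\chi^2$ distribution with $\nu=N-k$ degrees of freedom.

Draw the $p_i$ independently from a prior density $\psi(p)\phi(p)$, where $\psi\geq0$ is continuous on $[0,1]$. Let $A_g(n)$ be the resulting marginal probability of acceptance. The Jeffreys prior has $\psi=1$. The uniform prior has $\psi(p)=\pi\sqrt{p(1-p)}$. It makes all tables equally likely, so that $A_g(n)$ is the proportion of tables accepted, the discrete form of the acceptance volume of \citet{ding}.

\begin{theorem}\label{thm:limit}
Let $\kappa_\nu$ be the volume of the unit ball in $\mathbb R^\nu$, and let $\mathrm dV$ be the volume element of the Fisher geometry with group sizes $\lambda_i$. Then
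$$
\lim_{n\to\infty}n^{\nu/2}A_g(n)=\frac{\kappa_\nu\,c^{\nu/2}}{\pi^\nu\sqrt{\lambda_1\cdots\lambda_N}}\;W_g,
\qquad W_g=\int_{S_g}\prod_{i=1}^N\psi(p_i)\dd V .
$$
In particular, under the Jeffreys prior, ratios of acceptance probabilities converge to ratios of Fisher volumes.
\end{theorem}

Away from the boundary of the cube, this is the leading term of the tube formula of \citet{weyl}. The proof must also show that tables near the boundary contribute nothing in the limit.

Call $\psi$ \emph{symmetric unimodal} if $\psi(p)=\psi(1-p)$ and $\psi$ is nondecreasing on $[0,1/2]$. This covers every Beta$(b,b)$ prior with $b\geq1/2$.

\begin{theorem}\label{thm:prior}
\begin{enumerate}
\item[(a)] Under the Jeffreys prior, $\lim_n A_o(n)/A_a(n)>1$ for every unsaturated design and every allocation. For the design \eqref{eq:meta}, also $\lim_n A_o(n)/A_m(n)>1$.
\item[(b)] Let $\psi$ be continuous, symmetric unimodal and not constant. Take the design with three equally spaced doses, $x_i=(1,i)^\top$ for $i=1,2,3$, and the allocation $(L,1,L)$. If $L$ is large enough, then $\lim_n A_o(n)/A_a(n)<1$.
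\end{enumerate}
\end{theorem}

Hence, within this class of priors, the risk difference is rejected more often than the odds ratio in large samples, in all unsaturated designs and for all allocations, if and only if the prior is the Jeffreys prior.

\section{Discussion}
\label{sec:discussion}

The volume comparison between the risk difference and the odds ratio is not a feature of four-group tables or of Euclidean coordinates. It holds in every unsaturated design with an intercept, and in a geometry that involves no choice of parametrization. The comparison between the risk difference and the risk ratio depends on the design.

These results do not show that odds ratios are more transportable in nature. Under the prior of Theorem \ref{thm:prior}(a), the probabilities in different studies are independent, so no study carries any information about the effect in another. Both rejection rates tend to one, and the rate for the risk difference is still the larger. An excess of rejections for the risk difference can therefore arise with no stability of effects on any scale. This supports the caution of \citet{poole}. Theorem \ref{thm:prior}(b) shows that the direction of the excess can depend on the prior, in line with \citet{wang}.

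Our proofs use the whole range $(0,1)$ of the probabilities, and do not cover the restriction to rarer outcomes that \citet{ding} also considered. We have not determined whether $V_m\leq V_o$ in every design, or whether $V_a<V_m$ for every meta-analysis in the Fisher geometry. The example in Theorem \ref{thm:prior}(b) has unequal group sizes, and we do not know whether the uniform prior admits such a reversal when the sizes are equal.

\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Two Lemmas}

\begin{lemma}\label{lem:sandwich}
For every link, and in both geometries, $V_g\leq\sum_B\sqrt{n_B}<\infty$ and
$$
\sum_B n_BF_g(B)^2\ \leq\ V_g^2\ \leq\ U_g\sum_B n_BF_g(B).
$$
The left inequality is an equality if every $\rho_{g,B}$ is constant. The right inequality is strict if two of the functions $\rho_{g,B}$ differ on a set of positive measure.
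\end{lemma}

The equality for constant $\rho_{g,B}$ is the generalized Pythagorean theorem in \citet[Theorem 9]{dowty}.

\begin{proof}
By \eqref{eq:volume}, $V_g$ is the integral of the Euclidean norm of the vector $(\sqrt{n_B}\,\rho_{g,B})_B$. The norm is at most the sum of the entries, which gives the first bound. The integral of the norm is at least the norm of the integral, with equality for a constant vector, which gives the left inequality. Next,
$$
\sum_B n_B\rho_{g,B}^2\leq\Big(\max_B\rho_{g,B}\Big)\sum_B n_B\rho_{g,B},
$$
with strict inequality wherever the positive numbers $\rho_{g,B}$ are not all equal. Take square roots, integrate, and apply the Cauchy--Schwarz inequality.
\end{proof}

The second lemma uses two classical theorems. By B\'ezout's theorem, $k$ polynomial equations of degree at most $D$ in $k$ variables have at most $D^k$ isolated solutions in $\mathbb C^k$ \citep{fulton}. By the Poincar\'e--Miranda theorem, a continuous map from a closed $k$ dimensional cube to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces perpendicular to the $j$th axis and negative on the other \citep{kulpa}.

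\begin{lemma}\label{lem:bezout}
Let $P=\{z\in\mathbb R^k:|x_i^\top z|<1\text{ for all }i\}$, and for each basis $B$ let
$$
\sigma_B(z)=\pi^{-k}\,|\det X_B|\prod_{i\in B}\{1-(x_i^\top z)^2\}^{-1/2}.
$$
Then $\int_P\max_B\sigma_B(z)\dd z\leq1$.
\end{lemma}

\begin{proof}
Partition $P$ into Borel sets, one for each basis, on which that basis attains the maximum. By inner regularity, it suffices to prove that
\begin{equation}\label{eq:compact}
\sum_B\int_{C_B}\sigma_B(z)\dd z\leq1
\end{equation}
for all pairwise disjoint compact sets $C_B\subset P$.

First, we construct a polynomial system. Choose pairwise disjoint compact sets $C_B'\subset P$ with $C_B$ in the interior of $C_B'$. The indicator of each $C_B'$ is continuous on their union $C'$. By the Stone--Weierstrass theorem there are real polynomials $q_B$ with
$$
\sum_B|q_B-1_{C_B'}|\leq1/4\quad\text{on }C'.
$$
Let $D$ bound their degrees. List the elements of each basis as $B(1),\ldots,B(k)$. Let $T_r$ be the Chebyshev polynomial of degree $r$, so that $T_r(\cos u)=\cos ru$, and define $G=(G_1,\ldots,G_k)$ by
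$$
G_j(z)=\sum_B q_B(z)\,T_r\big(x_{B(j)}^\top z\big).
$$
Each $G_j$ has degree at most $r+D$, and $D$ does not depend on $r$. By Sard's theorem, $G:\mathbb R^k\to\mathbb R^k$ has a regular value $\gamma$ with all $|\gamma_j|\leq1/4$. Since $|T_r(x_i^\top z)|\leq1$ for all $i$ and all $z\in P$,
\begin{equation}\label{eq:close}
\big|G_j(z)-\gamma_j-T_r\big(x_{B(j)}^\top z\big)\big|\leq1/2\qquad(z\in C_B').
\end{equation}

Second, we count the real solutions of $G=\gamma$ from below. Fix $B$. The map $\omega$ with components $\omega_j(z)=\pi^{-1}\arccos(x_{B(j)}^\top z)$ is a diffeomorphism from $P$ onto an open subset of $(0,1)^k$, and its Jacobian determinant has absolute value $\sigma_B$. Divide $[0,1]^k$ into $r^k$ closed cubes of side $1/r$. At least $r^k\int_{C_B}\sigma_B$ of them meet the compact set $\omega(C_B)$. For large $r$, all those that meet it lie in $\omega(C_B')$. On the two faces of such a cube perpendicular to the $j$th axis, $T_r(x_{B(j)}^\top z)=\cos(r\pi\omega_j)$ equals $1$ and $-1$. By \eqref{eq:close}, $G_j-\gamma_j$ is at least $1/2$ on one of these faces and at most $-1/2$ on the other. The Poincar\'e--Miranda theorem gives a solution of $G=\gamma$ in the cube, and it cannot lie on a face. Different cubes therefore give different solutions. So do different bases, because the sets $C_B'$ are disjoint.

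Third, we count from above. Since $\gamma$ is a regular value, the Jacobian of $G$ is nonsingular at each real solution, so each is isolated in $\mathbb C^k$. By B\'ezout's theorem,
$$
r^k\sum_B\int_{C_B}\sigma_B(z)\dd z\leq(r+D)^k .
$$
Divide by $r^k$ and let $r\to\infty$ to obtain \eqref{eq:compact}.
\end{proof}

The lemma was suggested by pluripotential theory, which gives a second proof. The equilibrium measure of the closure of $P$ has total mass $(2\pi)^k$. Its density at $z$ is $k!$ times the volume of the convex hull of the points $\pm x_i\{1-(x_i^\top z)^2\}^{-1/2}$ \citep{bedford,burns}. For each $B$, this hull contains a cross-polytope of volume $(2\pi)^k\sigma_B(z)/k!$.

\section{Bounding $U_a$, $V_a$ and $V_o$}

\begin{proof}[Proof of Theorem \ref{thm:domain}]
In the Euclidean geometry, $\rho_{a,B}=|\det X_B|$ is constant, so $U_a=\max_BF_a(B)\leq1$. In the Fisher geometry, put $z=2\beta-\beta_0$, so that $x_i^\top z=2p_i-1$. This maps $\Omega_a$ onto $P$ and turns $\rho_{a,B}\dd\beta$ into $\sigma_B\dd z$. Lemma \ref{lem:bezout} gives $U_a\leq1$.

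Now let the design be unsaturated. Take a basis $B$ and a row $x_i$ that differs from all rows in $B$, and write $x_i=\sum_{j\in B}b_jx_j$. Multiplying by $\beta_0$ gives $\sum_jb_j=1$, so at least two coefficients are nonzero. If none is negative, exchange $i$ with some $j$ that has $b_j>0$. The expansion of $x_j$ in the new basis then has a negative coefficient. We may therefore assume that $b_l<0$ for some $l\in B$. On $S_a$ we have $p_i=\sum_jb_jp_j$. This sum is negative when $p_l$ is near $1$ and the other probabilities in $B$ are near $0$. The domain thus misses a nonempty open set, and $F_a(B)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:volume}]
The first inequality in \eqref{eq:main} follows from the right inequality of Lemma \ref{lem:sandwich} and $U_a\leq1$. The second follows from $F_a(B)\leq1$, and by Theorem \ref{thm:domain} it is strict for an unsaturated design. The third is the left inequality of Lemma \ref{lem:sandwich} with $F_g(B)=1$. For a saturated design $S_a=S_g$, so all four terms are equal.
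\end{proof}

\section{Volumes for a Meta-Analysis}\label{app:meta}

\begin{proof}[Proof of Theorem \ref{thm:meta}]
A basis for \eqref{eq:meta} consists of both arms of one study, which we call its \emph{complete study}, and one arm of each other study. There are $K2^{K-1}$ bases, all with $|\det X_B|=1$. Let $j$ and $j'$ be the numbers of the other studies that $B$ represents by arm $1$ and by arm $0$, so that $j+j'=K-1$.

If $p$ has density $\phi$, then $Z=-\log p$ has density
\begin{equation}\label{eq:h}
h(z)=e^{-z}\quad\text{(Euclidean)},\qquad h(z)=\pi^{-1}(e^z-1)^{-1/2}\quad\text{(Fisher)}.
\end{equation}
Both densities are strictly decreasing and log-convex on $(0,\infty)$. Let $H(z)=\pr(Z>z)$, and let $\Delta=|Z-Z'|$ for an independent copy $Z'$.

First, we bound $F_m(B)$. The complete study determines $\tau$, which has absolute value $\Delta$ and an independent fair sign. Any other study can always be completed if it is represented by its arm of higher risk. If it is represented by its arm of lower risk, it can be completed with probability $H(\Delta)$. Hence
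\begin{equation}\label{eq:Fm}
F_m(B)=\tfrac12\,\E\{H(\Delta)^j+H(\Delta)^{j'}\}.
\end{equation}
By log-convexity, $h(z+u)/h(z)$ is nondecreasing in $z$ for each $u>0$. Therefore
$$
\frac{H(z+u)}{H(z)}=\E\left\{\frac{h(Z+u)}{h(Z)}\ \Big|\ Z>z\right\}\geq H(u),
$$
and $\pr(\Delta>u)=2\E\{H(Z+u)\}\geq2H(u)\E\{H(Z)\}=H(u)$. So $H(\Delta)$ is stochastically no larger than a uniform variable. Since $v^j+v^{j'}\leq1+v^{K-1}$ for $0\leq v\leq1$, we obtain
$$
F_m(B)\leq\frac12\Big(1+\frac1K\Big)=\frac{K+1}{2K}.
$$

Second, we compute $U_m$. We have $\rho_{m,B}=\prod_{i\in B}h(-\log p_i)$, which increases in each $p_i$. Outside a null set, the maximizing basis takes the arm of higher risk from every study, and its complete study is the one with the highest risk. The arm of higher risk is the same in all studies, so $2K$ bases occur. Consider the basis with arm $t$ from every study and with complete study $s$. It is the maximizer exactly when $p_{st}$ is the largest of its $K+1$ probabilities, and any such values can be completed to a point of $S_m$. For independent draws from $\phi$ this event has probability $1/(K+1)$. Hence $U_m=2K/(K+1)$.

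The functions $\rho_{m,B}$ are not all equal when $\tau\neq0$. Lemma \ref{lem:sandwich} and Theorem \ref{thm:volume} now give, in both geometries,
\begin{equation}\label{eq:both}
\max(V_a^2,V_m^2)<\sum_Bn_B\leq V_o^2 .
\end{equation}

Third, consider the Euclidean geometry. The absolute risk difference $u$ of the complete study has density $2(1-u)$, and each other study can be completed with probability $1-u$. So $F_a(B)=\int_0^12(1-u)^K\dd u=2/(K+1)$. The variable $\Delta$ is standard exponential, so \eqref{eq:Fm} gives
$$
F_m(B)=\frac12\Big(\frac1{j+1}+\frac1{j'+1}\Big)\geq\frac2{K+1},
$$
with strict inequality when $j=0$. By Lemma \ref{lem:sandwich},
$$
V_a^2=\sum_Bn_BF_a(B)^2<\sum_Bn_BF_m(B)^2\leq V_m^2 .
$$
This proves (a).

For (b) we may take all $n_i=1$. Let $\epsilon=1/(K+1)$ and $\ell=\logit\Phi^{-1}(1-\epsilon)>0$. Call a group \emph{central} if $|\logit p_i|<\ell$. Let $E_B\subset\Omega_o$ be the set on which the complete study of $B$ has one logit below $-\ell$ and the other above $\ell$, and the other $K-1$ groups of $B$ are central. On $E_B$ we have $|\tau|>2\ell$, so no group outside $B$ is central. The central groups thus determine $B$, and the sets $E_B$ are disjoint. Because $\phi$ is symmetric about $1/2$,
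$$
V_o\geq\sum_B\int_{E_B}\rho_{o,B}\dd\beta=K2^{K-1}\cdot2\epsilon^2(1-2\epsilon)^{K-1}\geq\frac{K2^K}{e^2(K+1)^2}.
$$
By \eqref{eq:both}, $\max(V_a,V_m)<(K2^{K-1})^{1/2}$, and (b) follows.
\end{proof}

\section{Volumes With Many Factors}

\begin{proof}[Proof of Theorem \ref{thm:reversal}]
(a) Take all $n_i=1$. Code the factors by $\pm1$, so that $X^\top X=2^dI$. Write $\beta=(\alpha,b)$, where $\alpha$ is the intercept. Then $\Omega_a=\{\|b\|_1<\min(\alpha,1-\alpha)\}$, and
$$
V_a=2^{d(d+1)/2}\,\frac{2^d}{d!}\int_0^1\min(\alpha,1-\alpha)^d\dd\alpha=\frac{2^{d(d+1)/2}}{(d+1)!}.
$$
Up to a null set, $S_m$ consists of $2^d$ congruent pieces, according to which level of each factor has the higher risk. One piece is
$$
p=w\,(1,r_1)\otimes\cdots\otimes(1,r_d),\qquad w,r_1,\ldots,r_d\in(0,1).
$$
The vector $\partial p/\partial w$ has length $R=\prod_j(1+r_j^2)^{1/2}$. The components of the vectors $\partial p/\partial r_j$ orthogonal to it are mutually orthogonal, with lengths $wR/(1+r_j^2)$. The volume element is therefore $w^dR^{d-1}$, and
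$$
V_m=\frac{2^d}{d+1}\left\{\int_0^1(1+r^2)^{(d-1)/2}\dd r\right\}^d .
$$
Hence $V_m/V_a=d!\,J_d^d$, where $J_d=\int_0^1\{(1+r^2)/2\}^{(d-1)/2}\dd r$.

Integration by parts gives $dJ_d=1+(d-1)J_{d-2}/2$. We have
$$
J_{13}=\frac1{64}\sum_{i=0}^6\binom6i\frac1{2i+1}<0.175,\qquad J_{15}<0.1484,\qquad J_{14}\leq\sqrt{J_{13}J_{15}}<0.162,
$$
where the second bound uses the recursion and the third uses the Cauchy--Schwarz inequality. So $dJ_d\leq2.275$ for $d=13$ and $d=14$. For $d\geq15$, the recursion gives $dJ_d\leq1+(7/13)(d-2)J_{d-2}$, and the same bound follows by induction. Thus $V_m/V_a\leq d!\,(2.275/d)^d$ for $d\geq13$. At $d=13$ the right side is $13!\times0.175^{13}<0.9$. From $d$ to $d+1$ it is multiplied by $2.275/(1+1/d)^d<0.9$. This proves (a).

(b) Let $e_1,\ldots,e_d$ be the unit vectors of $\mathbb R^d$. Take the $3d+1$ rows $(1,0)$, $(1,e_j)$ and $(1,\pm2e_j)$. Let $B$ be the basis formed by $(1,0)$ and the rows $(1,e_j)$, with probabilities $p_0,p_1,\ldots,p_d$. Give its groups size $L$ and all other groups size $1$. Every other basis $B'$ has $n_{B'}\leq L^{k-1}$, so \eqref{eq:volume} gives $L^{-k/2}V_g\to F_g(B)$ as $L\to\infty$. It suffices to show that $F_m(B)<F_a(B)$ for some $d$.

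For the risk difference, completion is possible exactly when $|p_j-p_0|<\min(p_0,1-p_0)/2$ for all $j$. Given $p_0$, these $d$ events are independent. Their common probability is continuous in $p_0$, and equals $\Phi(3/4)-\Phi(1/4)=1/3$ at $p_0=1/2$. So $F_a(B)\geq c_0\,(0.32)^d$ for a constant $c_0>0$ that does not depend on $d$.

For the risk ratio, put $Z_j=-\log p_j$. Completion is possible exactly when $Z_0/2<Z_j<3Z_0/2$ for all $j$. Since
$$
\frac{e^z-1}{z^2}\geq\frac1z+\frac12+\frac z6\geq\frac12+\frac2{\sqrt6},
$$
the Fisher density in \eqref{eq:h} satisfies $zh(z)<0.28$. Given $Z_0$, each of the $d$ events thus has probability at most $0.28\log3<0.31$. So $F_m(B)\leq(0.31)^d$, which is less than $F_a(B)$ for large $d$.
\end{proof}

\section{Computing the Acceptance Probabilities}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We work in the coordinates $\theta_i=\Phi(p_i)=(2/\pi)\arcsin\sqrt{p_i}$, with the metric $\sum_i\lambda_i\,\mathrm d\theta_i^2$. Let $M$ be the image of $S_g$, which is a smooth, relatively closed submanifold of $(0,1)^N$. Put $\widehat\theta_i=\Phi(\widehat p_i)$ and $\Psi(\theta)=\prod_i\psi(p_i)$. The letter $C$ denotes constants that do not depend on $n$, on the data, or on the number $\delta$ below.

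\medskip\noindent\emph{Step 1: smoothing the counts.}
The marginal probability of $Y_i=y$ is
$$
\frac{\Gamma(y+1/2)\,\Gamma(n_i-y+1/2)}{\pi\,y!\,(n_i-y)!}\;\E\{\psi(\xi)\},\qquad\xi\sim\text{Beta}(y+1/2,\ n_i-y+1/2).
$$
The expectation is bounded, and equals $\psi(\widehat p_i)+o(1)$ uniformly in $y$. The first factor is at most $C\{(y+1)(n_i-y+1)\}^{-1/2}$. The interval
$$
\left[\Phi\Big(\frac y{n_i+1}\Big),\ \Phi\Big(\frac{y+1}{n_i+1}\Big)\right]
$$
contains $\widehat\theta_i$. Its length is at least $\pi^{-1}\{(y+1)(n_i-y+1)\}^{-1/2}$ and at most $Cn^{-1/2}$. When $y/n_i$ stays in a compact subset of $(0,1)$, both this length and the first factor are uniformly asymptotic to $\pi^{-1}\{y(n_i-y)\}^{-1/2}$.

Given the counts, draw the $\theta_i^*$ independently and uniformly from these intervals. Then $\theta^*$ has a density that is bounded by $C$ and converges to $\Psi$ uniformly on compact subsets of $(0,1)^N$. Moreover, $|\theta^*-\widehat\theta|$ is always at most $Cn^{-1/2}$, and it is $O(1/n)$ on compact subsets.

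\medskip\noindent\emph{Step 2: accepted tables are close to $M$.}
Let $\varepsilon_i=\{\widehat p_i(1-\widehat p_i)/n\}^{1/2}$. The correction by $1/2$ ensures that $\widehat p_i(1-\widehat p_i)\geq1/(Cn)$, and so $\varepsilon_i\geq1/(Cn)$. Suppose that $Q_g\leq c$, and let $\beta$ attain the minimum. Then
$$
|x_i^\top\beta-g(\widehat p_i)|\leq Cg'(\widehat p_i)\varepsilon_i .
$$
Let $u_i=g^{-1}(x_i^\top\beta)$, where the identity and the exponential are extended to all of $\mathbb R$. For the log and logit links the right side above is bounded, and the derivative of $g^{-1}$ changes by a bounded factor over any interval of bounded length. So $|u_i-\widehat p_i|\leq C\varepsilon_i$ for all three links.

For the logit link, $u\in S_o$. For the other two, the inequality $C\sqrt{v/n}-v\leq C^2/(4n)$ shows that $-\eta<u_i<1+\eta$ for some $\eta=O(1/n)$. Replace $u_i$ by $(u_i+\eta)/(1+2\eta)$ for the identity link, and by $u_i/(1+\eta)$ for the log link. Because the design has an intercept, the new vector lies in $S_g$. In each case we obtain $p\in S_g$ with $|p_i-\widehat p_i|\leq C\varepsilon_i$. Comparing arc and chord between the points $(\sqrt{p_i},\sqrt{1-p_i})$ and $(\sqrt{\widehat p_i},\sqrt{1-\widehat p_i})$ of the unit circle gives
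$$
|\Phi(p_i)-\Phi(\widehat p_i)|\leq\frac{|p_i-\widehat p_i|}{\sqrt{\widehat p_i(1-\widehat p_i)}}\leq Cn^{-1/2}.
$$
Hence acceptance implies $\dist(\theta^*,M)\leq Cn^{-1/2}$.

\medskip\noindent\emph{Step 3: the boundary is negligible.}
Let $\partial_\delta$ be the set of points of $[0,1]^N$ with some coordinate in $[0,\delta]\cup[1-\delta,1]$. Divide $[0,1]^N$ into closed cubes of side $1/r$, where $r\geq\max(2,1/\delta)$. Let $N(r,\delta)$ be the number of these cubes that meet $M\cap\partial_\delta$. We claim that
\begin{equation}\label{eq:boundary}
\lim_{\delta\to0}\ \limsup_{r\to\infty}\ r^{-k}N(r,\delta)=0 .
\end{equation}

The map $\theta(\beta)$ extends continuously to the closure $\overline\Omega_g$ in $\mathbb R^k$. The preimage of a cube that meets $M$ is a nonempty polyhedron, defined by restricting each $x_i^\top\beta$ to a closed interval other than $\mathbb R$. Since $X$ has rank $k$, this polyhedron contains no line, and so it has a vertex. At the vertex there is a basis $B$ whose coordinates $\theta_B(\beta)$ are all multiples of $1/r$. The pair $(B,\theta_B)$ determines the vertex, and the image of the vertex lies in at most $2^N$ cubes. If the cube meets $\partial_\delta$, this image lies in $\partial_{2\delta}$. Let $D_B(\delta)$ be the closure in $[0,1]^k$ of
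$$
\{\theta_B(\beta):\ \beta\in\overline\Omega_g,\ \theta(\beta)\in\partial_{2\delta}\}.
$$
Then $N(r,\delta)$ is at most $2^N$ times the total number of grid points in the sets $D_B(\delta)$. These sets are compact, so
$$
\limsup_{r\to\infty}r^{-k}N(r,\delta)\leq2^N\sum_B\text{vol}\,D_B(\delta).
$$
On $(0,1)^k$, the vector $\beta$ is a smooth function of $\theta_B$. A point of $(0,1)^k$ that lies in $D_B(\delta)$ for every $\delta$ therefore corresponds to a $\beta\in\overline\Omega_g$ with some $\theta_i(\beta)\in\{0,1\}$. Then $x_i^\top\beta$ is a finite endpoint of $I_g$, which confines $\beta$ to finitely many hyperplanes. So $D_B(\delta)$ decreases to a null set as $\delta\to0$, and \eqref{eq:boundary} follows.

Take $r=\lceil\sqrt n\,\rceil$. By Step 2, for large $n$, if $Q_g\leq c$ and $\theta^*\in\partial_{\delta/2}$, then $\theta^*$ is within $C/r$ of one of the $N(r,\delta)$ cubes. By Step 1, this event has probability at most $CN(r,\delta)r^{-N}$. Hence
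\begin{equation}\label{eq:negligible}
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ n^{\nu/2}\,\pr(Q_g\leq c,\ \theta^*\in\partial_{\delta/2})=0 .
\end{equation}

\medskip\noindent\emph{Step 4: the interior.}
Let $\chi:(0,1)^N\to[0,1]$ be continuous, with compact support, and equal to $1$ outside $\partial_{\delta/2}$. Suppose that $\theta^*$ lies in the support of $\chi$ and within $Cn^{-1/2}$ of $M$. Then the minima defining $Q_g$ and $\dist(\widehat\theta,M)$ are both attained at points $p\in S_g$ with $|p-\widehat p|=O(n^{-1/2})$. For such $p$, Taylor's theorem shows that the $i$th term of the Wald sum is $\pi^2n\lambda_i(\widehat\theta_i-\theta_i)^2+O(n^{-1/2})$. With Step 1 this gives, uniformly,
$$
Q_g=\pi^2n\dist(\theta^*,M)^2+O(n^{-1/2}).
$$
By this and Step 2, on the support of $\chi$ the acceptance event lies between two tubes about $M$ with radii $\{\sqrt c+o(1)\}/(\pi\sqrt n)$. The volume element of the ambient metric is $\sqrt{\lambda_1\cdots\lambda_N}\dd\theta$. Integrating in normal coordinates about $M$, we obtain
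$$
\lim_{n\to\infty}n^{\nu/2}\,\E\{\chi(\theta^*)\,1(Q_g\leq c)\}=\frac{\kappa_\nu\,c^{\nu/2}}{\pi^\nu\sqrt{\lambda_1\cdots\lambda_N}}\int_M\chi\,\Psi\dd V .
$$
The volume of $M$ is finite by Lemma \ref{lem:sandwich}, so the integral tends to $W_g$ as $\delta\to0$. Together with \eqref{eq:negligible}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
Part (a) follows from Theorem \ref{thm:limit} with $W_g=V_g$, together with Theorems \ref{thm:volume} and \ref{thm:meta}(a).

For (b), it suffices to show that $W_a>W_o$ for large $L$. The basis $\{1,3\}$ has weight $L^2$, and the other two bases have weight $L$. Every pair $(p_1,p_3)$ can be completed, by $p_2^{(g)}=g^{-1}[\{g(p_1)+g(p_3)\}/2]$. Therefore
\begin{equation}\label{eq:dose}
\lim_{L\to\infty}\frac{W_g}{L}=\int_0^1\!\!\int_0^1\psi\big(p_2^{(g)}\big)\,\psi(p_1)\psi(p_3)\,\phi(p_1)\phi(p_3)\dd p_1\dd p_3 .
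\end{equation}
Write $2p_1-1=\tanh(u+v)$ and $2p_3-1=\tanh(u-v)$. Then
$$
2p_2^{(o)}-1=\frac{\sinh2u}{\cosh2u+1},\qquad 2p_2^{(a)}-1=\frac{\sinh2u}{\cosh2u+\cosh2v}.
$$
So $p_2^{(a)}$ is at least as close to $1/2$ as $p_2^{(o)}$, and it is strictly closer when $uv\neq0$. Since $\psi$ is symmetric unimodal, the integrand in \eqref{eq:dose} for the risk difference is everywhere at least that for the odds ratio.

It remains to find a point where the inequality is strict. Since $\psi$ is not constant, we can choose $\ell$ with $\psi(1)<\ell<\psi(1/2)$. Let $p^*$ be the smallest $p>1/2$ with $\psi(p)=\ell$. Choose $u$ with $\tanh u=2p^*-1$, and a small $v\neq0$. Then $\psi(p_2^{(a)})>\ell=\psi(p_2^{(o)})$ and $\psi(p_1)\psi(p_3)>0$. By continuity, the integrands differ on an open set. The limit \eqref{eq:dose} is therefore strictly larger for the risk difference, which proves (b).
\end{proof}

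\end{document}
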